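\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\W}{\mathbf{W}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Equaldef}{\overset{\mathrm{def}}{=}}

\title{\LARGE \bf Optimality of Uniform Teams above a Rationality Threshold\\ via a Tangent-Line Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A team of boundedly rational agents can be steered toward a coordinated outcome through the weights of its links. Wang, Anubi and Vasconcelos formulated the choice of these weights, for agents using log-linear learning, as an optimization problem over connected graphs. Their main theorem states that the problem is convex and that, without sparsity constraints, a complete graph with equal positive weights is optimal. We give a short proof from the inequality $e^y\geq 1+y$ and the intermediate value theorem. It exhibits the optimal graph directly, without first obtaining a minimizer and without averaging over permutations. The existence claim needs an explicit condition on the rationality and the link cost, which the original statement omits. We prove the claim, together with uniqueness, whenever this condition holds, and show that otherwise no optimal solution exists. When the target outcome maximizes the potential, we also give a short proof that the optimal weight decreases with rationality once rationality is large enough.
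\end{abstract}

\section{Introduction}

Agents who respond noisily to their neighbors will sometimes fail to coordinate, even when they all prefer to. Stronger links raise the stakes of each decision and can make such failures rarer, but links are costly. A designer must therefore decide how much total weight to use and how to distribute it.

Wang, Anubi and Vasconcelos \cite{WAV} studied this problem for a binary coordination game under log-linear learning (LLL). Their main result \cite[Theorem~1]{WAV} asserts that the design problem is convex and that, if all pairs of agents may be linked, it has an optimal solution with the same positive weight on every pair. This paper gives a simpler proof. At a uniformly weighted complete graph, every link has the same marginal cost. We raise the common weight until this number vanishes or the weight reaches its upper bound, and the inequality $e^y\geq1+y$ shows that the resulting graph is globally optimal.

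The statement in \cite{WAV} needs one correction. Its feasible set is not compact, and the infimum is not attained when the rationality is too low relative to the link cost. We prove convexity for all parameters, and the existence claim under condition \eqref{eq:threshold} below. We also show that the claim is false whenever \eqref{eq:threshold} fails. Hence our proof covers every case in which the original statement is true.

\subsection{Related Literature}

LLL and its stationary distribution go back to Blume \cite{Blume}, and potential games to Monderer and Shapley \cite{MS}. The effect of the graph on coordination at finite rationality is studied for unweighted graphs in \cite{ZV,WAkV}. Weight design was posed in \cite{WAV}, and continued for particular sparsity patterns in \cite{WV} and for graphons with two types of agents in \cite{WPV}.

The proof in \cite{WAV} averages a minimizer over all relabelings of the agents. This is the standard method for symmetric convex problems \cite[Exercise~4.4]{BV}; see \cite{BDPX,GBS} for symmetry arguments in other edge-weight problems. Remark~\ref{rmk:compare} compares our proof with the shortest forms of this method known to us.

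The ideas we use in its place are also classical. A differentiable convex function lies above its tangent planes, which gives the first-order test for optimality \cite[Sections~3.1.3 and~4.2.3]{BV}. The gradient of a symmetric function at a symmetric point is itself symmetric, an observation that underlies the principle of symmetric criticality \cite{Palais} and the Purkiss principle \cite{Waterhouse}. Our contribution is to use them to derive existence, uniformity, positivity and uniqueness in the teaming problem from one inequality. The proofs rely on none of the cited results.

\subsection{Notation}

There are $N\geq2$ agents, with action profile $a\in\{0,1\}^N$. The parameters are the task difficulty $\theta\in\mathbb{R}$, the rationality $\beta\geq0$ and the link cost $\rho>0$. We write $\zero$ and $\one$ for the constant vectors, $e_i$ for the $i$-th unit vector, and $\K\Equaldef\one\one^\mathsf{T}-\mathbf{I}$ for the adjacency matrix of the complete graph. The Laplacian of a symmetric matrix $\W=[w_{ij}]$ is $\mathbf{L}(\W)\Equaldef\operatorname{diag}(\W\one)-\W$, and $\lambda_2$ denotes its second smallest eigenvalue. Sums over $x$ range over $\{0,1\}^N$.

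\subsection{Organization}

Section II recalls the model and the design problem. Section III proves the main theorem and shows that its hypothesis is necessary. Section IV treats the dependence of the optimal weight on $\beta$. Section V applies the same proof to edge-transitive sparsity patterns, and Section VI concludes.

\section{Weighted Network Coordination Games}

\subsection{Definition and preliminary properties}

We use the model of \cite{WAV}. A team is a symmetric matrix $\W$ with zero diagonal and entries in $[0,1]$, and its edges are the pairs with $w_{ij}>0$. Agent $i$ has payoff
\begin{equation}
U_i(a)\Equaldef a_i\sum_{j\neq i}w_{ij}\Big(a_j-\frac{\theta}{N}\Big).
\end{equation}
The function
\begin{equation}\label{eq:potential}
\Phi_\W(a)\Equaldef\sum_{i<j}w_{ij}\Big(a_ia_j+(1-a_i-a_j)\frac{\theta}{N}\Big)
\end{equation}
is an exact potential: switching $a_i$ from $0$ to $1$ adds $\sum_{j\neq i}w_{ij}(a_j-\theta/N)$ to both $U_i$ and $\Phi_\W$.

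\subsection{Log-linear learning}

At each step of LLL, one randomly chosen agent redraws its action with probabilities proportional to $e^{\beta U_i}$. The stationary distribution is
\begin{equation}\label{eq:gibbs}
\mu_\W(a\mid\beta)=\frac{e^{\beta\Phi_\W(a)}}{\sum_{x}e^{\beta\Phi_\W(x)}}.
\end{equation}

Fix a target profile $a^\star\in\{\zero,\one\}$. To treat both targets together, let
\begin{equation}
\tau\Equaldef\begin{cases}\theta/N&\text{if }a^\star=\zero,\\ 1-\theta/N&\text{if }a^\star=\one,\end{cases}
\end{equation}
and define
\begin{align}
c(x_i,x_j)&\Equaldef\tau(x_i+x_j)-x_ix_j,\\
H_\W(x)&\Equaldef\sum_{i<j}w_{ij}\,c(x_i,x_j).
\end{align}
The four values of $c$ are $0,\tau,\tau,2\tau-1$, and $H_\W$ is linear in $\W$. Substituting $x_i=|a_i-a_i^\star|$ in \eqref{eq:potential} gives $\Phi_\W(a^\star)-\Phi_\W(a)=H_\W(x)$. Therefore,
\begin{equation}\label{eq:inverse}
\frac{1}{\mu_\W(a^\star\mid\beta)}=\sum_x e^{-\beta H_\W(x)}.
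\end{equation}

If $\W\neq0$, the target maximizes the potential exactly when $\tau\geq1/2$. This is the case of interest in \cite{WAV}, but Section III allows any real $\tau$.

\subsection{Optimization problem}

The teaming problem of \cite{WAV} is
\begin{equation}\label{eq:problem}
\begin{aligned}
\mathrm{minimize}\quad & f(\W)\Equaldef\frac{1}{\mu_\W(a^\star\mid\beta)}+\frac{\rho}{2}\one^\mathsf{T}\W\one\\
\text{subject to}\quad & \operatorname{trace}(\W)=0,\quad 0\leq w_{ij}\leq1,\\
& \W=\W^\mathsf{T},\quad \lambda_2\big(\mathbf{L}(\W)\big)>0.
\end{aligned}
\end{equation}
By \eqref{eq:inverse}, the objective is
\begin{equation}\label{eq:objective}
f(\W)=\sum_x e^{-\beta H_\W(x)}+\rho\sum_{i<j}w_{ij}.
\end{equation}

\begin{remark}\label{rmk:connected}
Since $v^\mathsf{T}\mathbf{L}(\W)v=\sum_{i<j}w_{ij}(v_i-v_j)^2$, the Laplacian is positive semidefinite and its kernel consists of the vectors that are constant on each component. So the last constraint says that the graph is connected. In particular, $w\K$ is feasible for $0<w\leq1$ but not for $w=0$, and the feasible set is not closed.
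\end{remark}

\section{Main Results}

\begin{theorem}\label{thm:main}
Problem \eqref{eq:problem} is convex. If
\begin{equation}\label{eq:threshold}
2^{N-2}(4\tau-1)\,\beta>\rho,
\end{equation}
then it has an optimal solution $\W^\star=w^\star(\one\one^\mathsf{T}-\mathbf{I})$ with $0<w^\star\leq1$.
\end{theorem}

\vspace{5pt}

\begin{proof}
The objective \eqref{eq:objective} is a linear function plus a sum of exponentials of linear functions, so it is convex. A convex combination of two feasible matrices satisfies the linear constraints and keeps all the edges of at least one of them, so it is feasible.

For $w\in[0,1]$ and $i<j$, the marginal cost of the link $\{i,j\}$ at $w\K$ is
\begin{equation}\label{eq:g}
g(w)\Equaldef\rho-\beta\sum_x c(x_i,x_j)\,e^{-\beta wH_\K(x)}.
\end{equation}
It is the same for every pair $i<j$, because $H_\K(x)$ does not depend on the order of the coordinates of $x$. From $e^y\geq1+y$ with $y=-\beta H_{\W-w\K}(x)$, we get
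\begin{multline}\label{eq:termwise}
e^{-\beta H_\W(x)}\geq e^{-\beta wH_\K(x)}\\
\times\Big(1-\beta\sum_{i<j}(w_{ij}-w)\,c(x_i,x_j)\Big).
\end{multline}
Summing over $x$ and adding $\rho\sum_{i<j}w_{ij}$ gives, for every feasible $\W$,
\begin{equation}\label{eq:key}
f(\W)\geq f(w\K)+g(w)\sum_{i<j}(w_{ij}-w).
\end{equation}

The four values of $c$ add up to $4\tau-1$, so
\begin{equation}\label{eq:g0}
g(0)=\rho-2^{N-2}(4\tau-1)\beta,
\end{equation}
which is negative by \eqref{eq:threshold}. If $g$ has a zero in $(0,1]$, let $w^\star$ be such a zero. Otherwise $g(1)<0$ by continuity, and we let $w^\star=1$. At $w=w^\star$, the last term of \eqref{eq:key} vanishes in the first case, and is nonnegative in the second because $w_{ij}\leq1$. Hence the feasible matrix $w^\star\K$ is optimal.
\end{proof}

\vspace{5pt}

The equality case of \eqref{eq:key} gives uniqueness and shows that the hypothesis cannot be weakened.

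\vspace{5pt}

\begin{proposition}\label{prop:sharp}
If \eqref{eq:threshold} holds, the optimal solution of \eqref{eq:problem} is unique. If \eqref{eq:threshold} fails, there is no optimal solution; the infimum is then $2^N$, and it is approached by $w\K$ as $w\downarrow0$.
\end{proposition}

\vspace{5pt}

\begin{proof}
Suppose that $\beta>0$ and that \eqref{eq:key} is an equality. Put $\mathbf{D}=\W-w\K$. Since $e^y>1+y$ for $y\neq0$, we have $H_\mathbf{D}(x)=0$ for all $x$. Thus, for $i<j$,
\[
w_{ij}-w=H_\mathbf{D}(e_i)+H_\mathbf{D}(e_j)-H_\mathbf{D}(e_i+e_j)=0.
\]
So \eqref{eq:key} is strict when $\beta>0$ and $\W\neq w\K$. Condition \eqref{eq:threshold} implies $\beta>0$, and taking $w=w^\star$ gives uniqueness.

If \eqref{eq:threshold} fails, then $g(0)\geq0$ by \eqref{eq:g0}. Every feasible $\W$ is nonzero, so \eqref{eq:key} at $w=0$ gives $f(\W)>f(0)=2^N$. Strictness follows from the previous paragraph if $\beta>0$, and from $g(0)=\rho>0$ if $\beta=0$. Finally, $f(w\K)\to2^N$ as $w\downarrow0$.
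\end{proof}

\vspace{5pt}

\begin{remark}[The threshold]
For $a^\star=\zero$ and $\theta>N/2$, condition \eqref{eq:threshold} reads $\beta>2^{2-N}\rho N/(4\theta-N)$. This bound appears in \cite[Eq.~(33)]{WAV}, in the proof of the second theorem, as the condition for $f(w\K)$ to have negative slope at $w=0$. It is absent from the main theorem there, whose proof takes the feasible set to be compact.
\end{remark}

\vspace{5pt}

\begin{remark}[Comparison with symmetrization]\label{rmk:compare}
Once repaired and shortened, the argument of \cite{WAV} has five steps after convexity:
\begin{enumerate}
\item drop the connectivity constraint and obtain a minimizer by compactness;
\item check that relabeling the agents preserves the objective and the constraints for every $\W$;
\item apply Jensen's inequality to the $N!$ relabelings of the minimizer;
\item identify their average as a multiple of $\K$;
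\item compute the slope at zero, to exclude the zero matrix and recover connectivity.
\end{enumerate}
A common variant replaces the averaging with a proof of strict convexity and still needs steps 1, 2 and 5. The proof of Theorem~\ref{thm:main} carries out only the slope computation of step 5, but at a general weight $w$, and then chooses $w$ by the intermediate value theorem. The only symmetry it uses is that of the single explicit function $H_\K$.
\end{remark}

\section{Weight--Rationality Trade-off}

The function $g$ also gives a short proof of \cite[Theorem~2]{WAV}, with no asymptotic approximations. When \eqref{eq:threshold} holds, let $w^\star(\beta)$ denote the unique optimal weight.

\vspace{5pt}

\begin{theorem}\label{thm:tradeoff}
Fix $N\geq2$, $\rho>0$ and $\tau\geq1/2$. For all sufficiently large $\beta$, we have $w^\star(\beta)\in(0,1)$ and
\begin{equation}
\frac{\partial w^\star(\beta)}{\partial\beta}<0.
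\end{equation}
\end{theorem}

\vspace{5pt}

\begin{proof}
If $x$ has $d$ ones, then $H_\K(x)$ equals $h_d\Equaldef\tau(N-1)d-\binom d2$. Since $\tau\geq1/2$, we have $c\geq0$, so $h_d\geq0$ for all $d$; also $h_1>0$. Averaging \eqref{eq:g} over the pairs $i<j$ gives $g(w)=\rho-\beta q(\beta w)$, where
\begin{equation}
q(u)\Equaldef\binom N2^{-1}\sum_{d=0}^N\binom Nd h_d\,e^{-h_du}.
\end{equation}
Here $q>0$, $q'<0$, and $q(u)\to0$ as $u\to\infty$. For $\beta>\rho/q(0)$, which is \eqref{eq:threshold}, the equation $q(u)=\rho/\beta$ therefore has a unique solution $u=u(\beta)>0$. This solution is differentiable, has $u'(\beta)>0$, and tends to infinity with $\beta$. By the choice of $w^\star$ in Theorem~\ref{thm:main},
\begin{equation}
w^\star(\beta)=\min\Big\{1,\frac{u}{\beta}\Big\}=\min\Big\{1,\frac{u\,q(u)}{\rho}\Big\}.
\end{equation}
The function $u\,q(u)$ is a finite positive combination of functions $ue^{-hu}$ with $h>0$. Each of them tends to zero and has negative derivative for $u>1/h$. Both claims follow.
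\end{proof}

\subsection{Illustrative Example}

Take $N=2$, $\theta=2$, $a^\star=\zero$ and $\rho=5$. Then $\tau=1$, and \eqref{eq:problem} asks to minimize
\[
1+3e^{-\beta w}+5w\quad\text{over }0<w\leq1.
\]
For $\beta\leq5/3$ this function is strictly increasing, so it has no minimizer. This is a counterexample to the unconditional existence claim. For $\beta>5/3$, the optimal weight is $w^\star(\beta)=\beta^{-1}\ln(3\beta/5)$. It increases up to $\beta=5e/3$ and decreases afterwards, so the restriction to large $\beta$ in Theorem~\ref{thm:tradeoff} is needed.

\section{Extensions}

A sparsity pattern is a connected graph $\mathcal{S}$ on the $N$ agents, outside of whose edges the weights must vanish. It is \emph{edge-transitive} if any edge can be mapped to any other by an automorphism. Such patterns are known to have uniform optimal weights in other design problems \cite{BDPX,GBS}, and the proof of Section III gives the same conclusion here.

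\vspace{5pt}

\begin{proposition}
Add to \eqref{eq:problem} a connected edge-transitive sparsity pattern with adjacency matrix $\mathbf{S}$. The resulting problem is convex, and it has an optimal solution if and only if \eqref{eq:threshold} holds. In that case the solution is unique and equals $w^\star\mathbf{S}$ for some $w^\star\in(0,1]$.
\end{proposition}

\vspace{5pt}

\begin{proof}
The added constraints are linear. In the proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}, replace $\K$ by $\mathbf{S}$ and let the pairs $i<j$ range over the edges of $\mathcal{S}$. Permuting the coordinates of $x$ by an automorphism preserves $H_\mathbf{S}(x)$, and $c$ is symmetric, so \eqref{eq:g} is again the same for every edge. Equation \eqref{eq:g0} and all other steps are unchanged.
\end{proof}

\vspace{5pt}

This covers cycles and complete bipartite graphs, including the star, for which uniform optimal weights were observed in \cite{WAV}. Particular patterns are also analyzed in \cite{WV}, and we claim no priority for these special cases.

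\section{Conclusions}

The tangent-line inequality \eqref{eq:key} settles the teaming problem without sparsity constraints. If $2^{N-2}(4\tau-1)\beta>\rho$, the unique optimal team is a complete graph with equal positive weights. Otherwise no connected team is optimal. The same argument applies to connected edge-transitive patterns. For the complete pattern and a potential-maximizing target, the marginal cost used in the proof also shows that the optimal weight decreases for all sufficiently large $\beta$.

\begin{thebibliography}{99}

\bibitem{WAV}
Z.~Wang, O.~M. Anubi, and M.~M. Vasconcelos, ``Optimal teaming for coordination with bounded rationality via convex optimization,'' arXiv:2504.04290, 2025.

\bibitem{Blume}
L.~E. Blume, ``The statistical mechanics of strategic interaction,'' \emph{Games and Economic Behavior}, vol.~5, no.~3, pp.~387--424, 1993.

\bibitem{MS}
D.~Monderer and L.~S. Shapley, ``Potential games,'' \emph{Games and Economic Behavior}, vol.~14, no.~1, pp.~124--143, 1996.

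\bibitem{ZV}
Y.~Zhang and M.~M. Vasconcelos, ``On the role of network structure in learning to coordinate with bounded rationality,'' in \emph{63rd IEEE Conference on Decision and Control}, pp.~1684--1689, 2024.

\bibitem{WAkV}
Z.~Wang, E.~Akyol, and M.~M. Vasconcelos, ``Learning to coordinate over networks with bounded rationality,'' arXiv:2604.07751, 2026.

\bibitem{WV}
Z.~Wang and M.~M. Vasconcelos, ``Optimizing coordination among bounded rational agents,'' in \emph{8th Annual Learning for Dynamics and Control Conference}, PMLR vol.~331, pp.~953--964, 2026.

\bibitem{WPV}
Z.~Wang, V.~A. Phi, and M.~M. Vasconcelos, ``Graphon design for human-machine coordination under bounded rationality: Optimality of stochastic block models,'' arXiv:2608.27851, 2026.

\bibitem{BV}
S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{BDPX}
S.~Boyd, P.~Diaconis, P.~A. Parrilo, and L.~Xiao, ``Fastest mixing Markov chain on graphs with symmetries,'' \emph{SIAM Journal on Optimization}, vol.~20, no.~2, pp.~792--819, 2009.

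\bibitem{GBS}
A.~Ghosh, S.~Boyd, and A.~Saberi, ``Minimizing effective resistance of a graph,'' \emph{SIAM Review}, vol.~50, no.~1, pp.~37--66, 2008.

\bibitem{Palais}
R.~S. Palais, ``The principle of symmetric criticality,'' \emph{Communications in Mathematical Physics}, vol.~69, no.~1, pp.~19--30, 1979.

\bibitem{Waterhouse}
W.~C. Waterhouse, ``Do symmetric problems have symmetric solutions?,'' \emph{American Mathematical Monthly}, vol.~90, no.~6, pp.~378--387, 1983.

\end{thebibliography}

\end{document}
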